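# The Most Probable Set of HMM States: Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence can be annotated by the set of states that a hidden Markov model (HMM) visits while generating it. Nánási, Vinař and Brejová proved that finding the most probable such set is NP-hard and asked about approximation. For an HMM with $m$ states, one sampled path gives approximation ratio $O(2^m)$. We prove that no polynomial-time algorithm has ratio $(2-\varepsilon)^m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also locate the next term of the exponent for sequences of length at most quasi-polynomial in $m$. There, ratio $2^{m-m^{2/3-\varepsilon}}$ is achievable in randomized polynomial time, while ratio $2^{m-m^{2/3+\varepsilon}}$ would refute the randomized exponential time hypothesis. Both lower bounds hold over a binary alphabet.

## 1 Introduction

HMM decoding asks which states produced an observed sequence. The Viterbi algorithm answers with a single state path. When many paths have the same meaning, it is more natural to group them and look for the most probable group. This is NP-hard when paths are grouped by their labelings (Lyngsø and Pedersen, 2002; Brejová et al., 2007). Nánási et al. (2012) introduced the following coarser grouping.

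**Definition 1.1 (The most probable set).** Given an HMM and a sequence, find a set $S$ of states maximizing the total probability of the paths that generate the sequence and visit exactly the states in $S$.

They proved this problem NP-hard, solved it in time $O(2^mm^2n)$ for $m$ states and sequence length $n$, and suggested looking for approximation algorithms with provable bounds. We know of no later approximation result for it. We show how good such bounds can be.

- Ratio $(2-\varepsilon)^m$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 3).
- Under the randomized exponential time hypothesis, there is a constant $c$ for which ratio $2^{m-m^{2/3}\log^c m}$ is impossible in polynomial time, even when $n\le 2^{\log^c m}$ (Section 4).
- For every small $\varepsilon>0$, ratio $2^{m-m^{2/3-\varepsilon}}$ is achievable in randomized polynomial time when $n\le 2^{m^{\varepsilon/11}}$ (Section 5). The exponent $2/3$ in the lower bound is therefore optimal for these lengths.

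**Hidden Markov models and notation.** The input is an HMM with rational parameters and state set $V$, $|V|=m$, and a sequence $X$ of length $n$ that it can generate. Let $P$ be the posterior distribution of the state path $\pi$ given $X$, and let $s(\pi)$ be the set of states on $\pi$. Put $p(S)=P(s(\pi)=S)$ and $p^*=\max_S p(S)$.

An algorithm has *ratio* $R(m)$ if, for all sufficiently large $m$, it returns a set with $p(S)\ge p^*/R(m)$ with probability at least $2/3$. Polynomial time refers to the size of the whole input. We write $\log$ for the binary logarithm.

## 2 Motivation

In HIV recombination detection, the set of labels on a path lists the subtypes present in a genome. Nánási et al. (2012) improved the specificity of their predictions by fixing this set first. They chose it by sampling paths from $P$, following Truszkowski and Brown (2011).

Sampling has a simple guarantee. The sets with $p(S)<2^{-m}/10$ have total probability at most $1/10$, so one sample has ratio $10\cdot 2^m$. This argument uses nothing about HMMs, and one might expect the Markov property to allow much more. Our lower bounds show that in the worst case it allows little. They also apply to sets of labels, since each state can be given its own label.

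## 3 The Base of the Exponential

We first show that the base 2 is optimal. The construction will be used again in Section 4.

**Theorem 3.1.** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for the most probable set has ratio $2^{(1-\varepsilon)m}$, even over the alphabet $\{0,1\}$. For deterministic algorithms, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.*

Our HMMs simulate the following experiment.

**Definition 3.1.** A *ball game* has bins, partitioned into boxes, and several players. Each player has a nonempty list of options, and an option is a sequence of boxes. Each player selects a uniformly random option and, for every entry, throws a ball into a uniformly random bin of that box. All choices are independent. The outcome is the set of occupied bins.

**Lemma 3.2.** *From a ball game with $M'$ boxes we can construct, in polynomial time, an HMM and a sequence over $\{0,1\}$ with the following properties. The states are the bins and $M'+O(1)$ auxiliary states. Under $P$, the set of visited bins is distributed as the outcome of the game.*

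Put $\operatorname{dev}(y)=\min\{1,(y-1)^2\}$.

**Lemma 3.3.** *Throw $k$ balls independently and uniformly into $b$ bins, and let $y=k/(b\ln2)$. Every outcome has probability at most $4\sqrt b\;2^{-b+b\operatorname{dev}(y)}$.*

We postpone both proofs and describe the reduction.

**Definition 3.2.** An *agreement system* has a finite set $\Omega$ of points and $K$ players. Player $i$ has a domain $\Omega_i\subseteq\Omega$ and a nonempty list of at most $L$ functions $\Omega_i\to\Lambda$, where $L\ge2$. Let $n_x$ count the domains containing $x$, and let $D$ be its mean over $x\in\Omega$. A *choice* $f=(f_i)$ selects one function from each list. It is *consistent* if the selected functions agree wherever their domains overlap. Its *collision value* is
$$\operatorname{col}(f)=\frac1{D^2}\sum_{i,j}\Pr_x\big[x\in\Omega_i\cap\Omega_j,\ f_i(x)=f_j(x)\big].$$

Fix an integer $Q$. A *test* is a pair $c=(x,g)$ with $x\in\Omega$ and $g:\Lambda\to\{1,\dots,Q\}$. Hashing values in this way resembles the partition systems of Feige (1998). The function $f_i$ *passes* $c$ if $x\in\Omega_i$ and $g(f_i(x))=1$. Let $k_c(f)$ count the selected functions that pass. For a uniformly random test, conditioning on $x$ and computing the variance over $g$ gives
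$$\mathbb E_c\big(Qk_c(f)/D-1\big)^2\le \operatorname{Var}(n_x)/D^2+Q\operatorname{col}(f).\tag{1}$$

Given $M$ tests and integers $b,w$, we form a ball game. Each test has a box of $b$ bins. The options of a player are its functions, and a function throws $w$ balls into the box of every test that it passes. Each player also has $\lceil\log L\rceil$ private one-bin boxes, in which it writes the index of its option in binary. Every set of positive probability thus *records* a choice. The resulting HMM has
$$m=Mb+O(M+K\log L)$$
states. Put $y_c(f)=wk_c(f)/(b\ln2)$. The boxes are independent given $f$, so Lemma 3.3 shows that every set $S$ recording $f$ satisfies
$$p(S)\le(4\sqrt b)^M\,2^{-Mb+b\sum_c\operatorname{dev}(y_c(f))}.\tag{2}$$

**Proof of Theorem 3.1.** We use the hardness of regular Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\delta>0$ there are constants $L,D,|\Lambda|$ such that, for agreement systems with all $n_x=D$, it is NP-hard to distinguish two cases:

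- There is a consistent choice.
- For every choice, the most frequent value at $x$ is taken by at most $\delta D$ players, on average over $x$.

In the second case every choice has $\operatorname{col}(f)\le\delta$.

Take $Q>2/\varepsilon$ and $\delta=Q^{-2}$. Use all $M=|\Omega|Q^{|\Lambda|}$ tests, with $b=KM$ and $w=\lceil Qb\ln2/D\rceil$. Then $m=(1+o(1))Mb$. By (1) and (2), a set recording a choice with $\operatorname{col}(f)\le\delta$ has probability at most $2^{-(1-1/Q-o(1))m}$.

A consistent choice is selected with probability at least $L^{-K}$, and it throws balls into only $M/Q$ of the test boxes. It allows at most $2^{(1/Q+o(1))m}$ sets, so in the first case $p^*\ge2^{-(1/Q+o(1))m}$.

In that case a set within factor $2^{(1-\varepsilon)m}$ of the optimum must record a choice with $\operatorname{col}(f)>\delta$. In the second case no such choice exists. Computing the collision value of the recorded choice distinguishes the cases. ∎

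**Proof of Lemma 3.2.** We build a weighted directed graph with vertices labeled 0 or 1. It has three hubs $h_0,h_1,h_2$, labeled 0, used before, during and after the selected option. Selecting a block of the sequence in this way, and the error state below, are devices of Nánási et al. (2012).

A path *reads* the labels of its vertices after the first. Add paths with new inner vertices as follows:

- reading $00$: $h_0\to h_0$, $h_0\to h_1$, $h_1\to h_2$ and $h_2\to h_2$;
- reading $010$: $h_1\to h_0$ and $h_2\to h_0$;
- reading $011$: from $h_0$ to a new final vertex.

The word $1^i00$ names box $i$. At each of $h_0,h_2$, attach a directed triangle whose first new vertex has label 1 and a loop, and whose second has label 0. It reads every box name in exactly one way.

At $h_1$, attach a path $h_1\to c_1\to\dots\to c_{M'}$ of vertices labeled 1. Join $c_i$ to every bin of box $i$, with weight the reciprocal of the box size. Bins have label 0 and an edge to $h_1$. All other weights are 1.

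The sequence $X$ starts with 0. For each player it lists the options, each written as $00$ followed by its box names, and then $010$. It ends with $011$.

The words $00$, $010$, $011$, $1^i00$ form a prefix code. Hence a path from $h_0$ generating $X$ is at a hub between any two words, and it reads exactly one option of each player from $h_1$. Every selection of options has total weight 1, spread uniformly over the choices of bins. The normalized weights therefore describe the game.

Finally, start the HMM in $h_0$ and let each vertex emit its label. Divide all weights by the number of vertices, and send the remaining probability to an absorbing state emitting 0. This state cannot be used, because $X$ ends with 1. ∎

**Proof of Lemma 3.3.** We may assume $0<y<2$. The number of maps from $k$ balls onto a given set of $s$ bins is $k!$ times the coefficient of $z^k$ in $(e^z-1)^s$. Substituting $z=\ln2$ bounds this coefficient by $(\ln2)^{-k}$. The probability is therefore at most
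$$\frac{k!}{(b\ln2)^k}\le e\sqrt k\,(y/e)^k\le4\sqrt b\;2^{-by(1-\ln y)}.$$
Since $\ln y\le y-1$, we have $y(1-\ln y)\ge1-(y-1)^2$. ∎

## 4 The Second Term of the Exponent

The randomized exponential time hypothesis (rETH) states that, for some $\gamma>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{\gamma N})$. By sparsification (Impagliazzo et al., 2001) and standard linear-size reductions (Garey et al., 1976), it excludes randomized time $2^{o(N)}$ for 3-coloring graphs with $N$ vertices and maximum degree four.

**Theorem 4.1.** *Assume rETH. There is a constant $c$ such that no polynomial-time algorithm for the most probable set has ratio $2^{m-m^{2/3}\log^c m}$, even over the alphabet $\{0,1\}$ and with $n\le2^{\log^c m}$.*

We need an agreement system whose collision values can be as small as roughly $K^{-1/2}$. In this section, $\tilde O$ hides powers of $\log q$.

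**Lemma 4.2.** *Let $G$ have $N$ vertices and maximum degree four. In time $2^{O(N^{39/40})}$, with probability $1-o(1)$, we can either establish that $G$ is not 3-colorable or construct a prime $q$, a number $\delta=\tilde O(1/q)$, and an agreement system with*
$$\log q=\Theta(N^{1/40}),\quad K=q^2-1,\quad D=K/q,\quad \operatorname{Var}(n_x)\le D,\quad \log L=O(\log^{39}q).$$
*If $G$ is 3-colorable, the system has a consistent choice. Otherwise every choice has $\operatorname{col}(f)\le\delta$.*

Form the game of Section 3 with
$$Q=\lceil4\log q\rceil,\qquad b=\lceil D/(Q\ln2)\rceil,\qquad w=1,$$
and $M=q^2$ independent uniformly random tests. Then $m=Mb+\tilde O(q^2)=\Theta(q^3/\log q)$ and $\log n=O(\log^{39}q)$. By (1), every choice with $\operatorname{col}(f)\le\delta$ satisfies
$$\mathbb E_c(y_c(f)-1)^2=\tilde O(1/q).\tag{3}$$
The next lemma transfers this bound to the sampled tests, for all choices at once.

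**Lemma 4.3.** *With probability $1-o(1)$, every choice with $\operatorname{col}(f)\le\delta$ satisfies $\sum_c\operatorname{dev}(y_c(f))=\tilde O(q)$, where the sum is over the sampled tests.*

We deduce the theorem and then return to the two lemmas.

**Proof of Theorem 4.1.** By (2) and Lemma 4.3, every set recording a choice with $\operatorname{col}(f)\le\delta$ has probability at most $2^{-m+\tilde O(q^2)}$.

Suppose that a consistent choice exists. Chebyshev's inequality gives $\Pr_x(n_x<D/2)\le4/D$. So with probability $1-o(1)$, at most $q\log q$ sampled tests use such a point. Under the consistent choice, every other test box receives either no balls or at least $D/2$ balls. In the latter case it is filled completely with probability at least $1-be^{-D/(2b)}\ge1/2$. Pigeonholing over the exceptional boxes and the auxiliary states gives
$$p^*\ge L^{-K}\,2^{-M}\,2^{-bq\log q}\,2^{-O(M+K\log L)}=2^{-\tilde O(q^2)}.$$

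We have $q^2=\tilde O(m^{2/3})$. Thus, for a sufficiently large constant $c$, a set meeting the stated ratio records a choice with $\operatorname{col}(f)>\delta$. No such choice exists if $G$ is not 3-colorable. This decides 3-colorability with one-sided error in time $2^{O(N^{39/40})}$, contradicting rETH. ∎

The proof of Lemma 4.2 uses arithmetization in the style of short PCPs (Ben-Sasson and Sudan, 2008) and the agreement-graph argument of Raz and Safra (1997). Dinur and Manurangsi (2018) used that argument with large alphabets to obtain gaps polynomial in the number of variables. Their constraints compare whole overlaps of domains, whereas we must control agreement at single points.

**Proof of Lemma 4.2.** Choose a prime $q$ with $\log q=\Theta(N^{1/40})$. Put $h=\lceil N^{1/20}\rceil$, $d=40h$ and $\delta=20d/q$. Let $\Omega=\mathbb F_q^8$, and call $\{0,\dots,h-1\}^8$ the grid. Let $C$ negate the last four coordinates, and put $A_\tau x=Cx+\tau$. Every ordered pair of grid points is $(x,A_\tau x)$ for a unique $\tau$, and $O(h^8)$ values of $\tau$ occur.

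*Encoding a coloring.* Orient the edges of $G$, and place its vertices at independent random grid points. With probability $1-o(1)$, each point receives $O(N/h^8)$ vertices and each ordered pair receives $O(N/h^{16})$ edges. This follows from Chernoff bounds after splitting the edges into seven matchings.

Give every point the same $O(N/h^8)$ registers: enough vertex registers for the vertices placed there, and an outgoing and an incoming register for each $\tau$ and each index $j\le O(N/h^{16})$. Require vertex registers to lie in $\{0,1,2\}$. For the $j$th edge $uv$ from $x$ to $A_\tau x$, impose two conditions:

- At $x$, the outgoing register $(\tau,j)$ equals the register of $u$.
- At $A_\tau x$, the incoming register $(\tau,j)$ differs from the register of $v$ by $\pm1$ or $\pm2$.

These are $O(N/h^8)$ equations of degree at most four at each grid point. Pad them with trivial equations and interpolate their coefficients. This gives equations $\Phi_i(x,F)=0$ in the register vector $F$, of degree less than $h$ in each coordinate of $x$.

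A *certificate* is a tuple of polynomials of total degree at most $d$, consisting of one polynomial for each register and auxiliary polynomials $U_{i,k}$, that satisfies
$$\Phi_i(x,F(x))=\sum_{k=1}^8U_{i,k}(x)\prod_{a=0}^{h-1}(x_k-a),\tag{4}$$
$$F^{\rm out}_{\tau,j}(x)=F^{\rm in}_{\tau,j}(A_\tau x).\tag{5}$$

Evaluating a certificate on the grid gives a proper coloring. Conversely, given a coloring, interpolate the vertex and outgoing registers with degree less than $h$ in each variable, and define the incoming registers by (5). Then $\Phi_i(x,F(x))$ has degree at most $d$ and vanishes on the grid. Division by the eight univariate products gives (4). So certificates exist exactly when $G$ is 3-colorable.

*The players.* There is one player for each nonzero $\theta\in\mathbb F_{q^2}$. Regard $a_\theta=(1,\theta,\theta^2,\theta^3)$ as a vector in $\mathbb F_q^8$, and let $\Omega_\theta$ be the kernel of $\ell_\theta(x)=\langle a_\theta,x\rangle$. Any four vectors $a_\theta$ are linearly independent, by the Vandermonde determinant. In particular, $D=K/q$ and $\operatorname{Var}(n_x)\le D$.

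For $\theta\ne\theta'$, the vectors $a_\theta,Ca_\theta,a_{\theta'},Ca_{\theta'}$ are also independent. Indeed, their span contains $(1,\theta,0,0)$, $(0,0,\theta^2,\theta^3)$ and the corresponding two vectors for $\theta'$.

The list of player $\theta$ contains all tuples of polynomials of degree at most $d$ on $\Omega_\theta$ that satisfy (4) on $\Omega_\theta$ and satisfy (5) whenever $x,A_\tau x\in\Omega_\theta$. A tuple has $O(Nh^{-8}d^7)=O(N/h)$ coefficients. Enumeration therefore takes time $2^{O(N^{39/40})}$ and gives the bound on $L$. Let $\Lambda$ be the set of values taken by the listed tuples.

A certificate restricts to a consistent choice. In particular, if some list is empty, $G$ is not 3-colorable.

*Finding a clique.* Suppose that $\operatorname{col}(f)>\delta$. Join two players if their tuples coincide on the intersection of their domains.

For nonadjacent players $i,j$, some component of $f_i-f_j$ is a nonzero polynomial of degree at most $d$ on $\Omega_i\cap\Omega_j$. By the Schwartz–Zippel bound, it vanishes on at most a $d/q$ fraction of this space. Each common neighbor supplies a different linear factor of it, so $i$ and $j$ have at most $d$ common neighbors.

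If $\Delta$ is the average degree, then $\operatorname{col}(f)\le(q+\Delta)/K+d/q$. Hence $\Delta\ge16dq$, and some induced subgraph has minimum degree at least $\lambda=8dq$. By averaging, some vertex of this subgraph has at most $dq^2/2$ nonadjacent pairs among its neighbors in the subgraph.

Take $\lambda$ of these neighbors. At most $q/2$ of them are nonadjacent to more than $\lambda/4$ of the others. Any two of the rest have at least $\lambda/2-2>d$ common neighbors, so they are adjacent. We obtain a clique of size at least $4dq$.

*Recovering a certificate.* The tuples in the clique are restrictions of one tuple of degree at most $d$. To see this, suppose that $Y$ extends $f_1,\dots,f_k$. On $\Omega_{k+1}$, the difference $f_{k+1}-Y$ vanishes on $k$ distinct hyperplanes. It therefore equals $\ell_1\cdots\ell_kZ$, where $Z$ is zero or has degree at most $d-k$. Extend $Z$ to $\Omega$ without increasing its degree, and add $\ell_1\cdots\ell_kZ$ to $Y$.

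For the final tuple, the difference between the sides of (4) has degree at most $5d<q$ and vanishes on more than $5d$ hyperplanes. It is therefore zero.

The difference between the sides of (5) vanishes on $\Omega_i\cap A_\tau^{-1}\Omega_i$ for every $i$ in the clique. These sets have density $q^{-2}$, and their pairwise intersections have density $q^{-4}$. The union of $2dq$ of them has density at least $2d/q-2d^2/q^2>d/q$. So this difference is zero too, and we have a certificate. ∎

**Proof of Lemma 4.3.** We represent each choice by a small subset of its players, in the spirit of sample compression (Littlestone and Warmuth, 1986).

Consider the scales $\xi\in\{1,\frac12,\frac14,\dots\}$ for which $\rho=\ln^2q/(\xi^2b)\le1$. A *sketch* at scale $\xi$ consists of at most $2\rho K$ players with one function each. For a test $c$, let $\hat y_c$ be the number of its functions that pass $c$, divided by $\rho b\ln2$. The sketch *flags* $c$ if $|\hat y_c-1|\ge\xi/2$.

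There are at most $(KL+1)^{2\rho K}=\exp(\tilde O(q/\xi^2))$ sketches. A binomial variable with mean $\mu$ exceeds $2\mu+s$ with probability at most $e^{-s}$. Hence the following holds with probability $1-o(1)$, at all scales: every sketch that flags a fraction $\phi$ of all tests flags at most $2M\phi+\tilde O(q/\xi^2)$ sampled tests.

Fix such a sample, a scale, and a choice with $\operatorname{col}(f)\le\delta$. Keep each player independently with probability $\rho$. By Chernoff bounds, for each test the inequality
$$|\hat y_c-y_c|\le(\xi/8)\max\{1,y_c\}$$
fails with probability at most $q^{-3}$. By Markov's inequality and a union bound, some sketch satisfies it on every sampled test and on all but a $1/q$ fraction of all tests.

Where the inequality holds, tests with $|y_c-1|\ge\xi$ are flagged and tests with $|y_c-1|<\xi/4$ are not. By (3), this sketch has $\phi=\tilde O(1/(q\xi^2))$. Thus only $\tilde O(q/\xi^2)$ sampled tests have $|y_c-1|\ge\xi$.

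Each of the $O(\log q)$ scales therefore contributes $\tilde O(q)$ to the sum. Tests below the smallest scale contribute $M\cdot\tilde O(1/q)=\tilde O(q)$. ∎

## 5 A Matching Algorithm

We now show that the exponent $2/3$ in Theorem 4.1 cannot be lowered.

**Theorem 5.1.** *For every fixed $0<\varepsilon<1/5$, there is a randomized polynomial-time algorithm for the most probable set with ratio $2^{m-m^{2/3-\varepsilon}}$ on inputs with $n\le2^{m^{\varepsilon/11}}$, over any alphabet.*

The notation is local to this section, $m$ is large, and implicit constants may depend on $\varepsilon$. Let $r$ be the power of two in $[m^{\varepsilon/11},2m^{\varepsilon/11})$. Put
$$t=m^{2/3}/r^{10},\qquad K=r^h\in[tr^3,tr^4),\qquad T=Kr^3,$$
where $h=O(1)$ is an integer. Also put $\ell=\lceil\log(nm+2)\rceil=O(r)$ and $\eta=2^{-60\ell}$.

**Routes and plans.** A *node* is a pair (time, state) of positive posterior probability. Add a source at time 0 and a sink at time $n+1$. A *link* $e=(a,b)$ is a pair of nodes with $P(b\mid a)>0$, where $b$ is later than $a$ or equal to it. Its *segment* is the part of the path after $a$ and up to $b$, conditioned on both nodes. Let $R_e\subseteq V$ be the set of states of the segment.

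The posterior is a Markov chain. Segments of consecutive links are therefore independent given their endpoints. The forward and backward algorithms let us sample segments and compute $P(b\mid a)$.

A *route* is a sequence of $K$ consecutive links from source to sink with $\sum\lceil-\log P(b\mid a)\rceil\le Kr^2$. A sequence of at most $K$ links from source to sink whose nodes have joint probability at least $2^{-2\ell K}$ becomes a route after padding with empty links. Routes are the start-to-end paths of a layered graph $\Gamma$ of polynomial size, whose inner vertices store the layer, the node and the sum so far.

A *plan* is a path in $\Gamma$ with a condition on each edge. A condition is an event $|R_e\cap A|\ge j$ of probability at least $\eta/4$; it is trivial if $j=0$. We *run* a plan by sampling its segments independently under their conditions. A plan is *complete* if its path is a route. The *loads* of an edge and of a plan are
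$$w_e(u)=\min\{1,-\ln\Pr(u\notin R_e\mid\text{condition})\},\qquad w(u)=\min\Big\{1,\sum_ew_e(u)\Big\}.$$
By independence, $w(u)=\min\{1,-\ln\Pr(\text{a run misses }u)\}$.

The algorithm estimates each edge load by sampling, once, within $m^{-5}$. All estimates are accurate with probability $1-o(1)$. From now on, loads mean these estimates, taken in $[0,1]$. Wherever we compare them with true probabilities, the total error is $o(1)$.

A plan *saturates* $u$ if $w(u)=1$. A complete plan is *biased* if $\sum_u(w(u)-\ln2)^2\ge T$.

**Lemma 5.2.** *From a biased plan we can obtain, in polynomial time and with probability $1-o(1)$, a set with $p(S)\ge2^{t-m}$.*

We search for a biased plan by longest-path computations. The obstacle is the truncation in $w$: many edges may load the same few states. We avoid it by assigning each edge a *mask* $J_e\subseteq V$. Let $x_e$ be $w_e$ with the entries in $J_e$ set to zero, and let $x=\sum_ex_e$.

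Put $\Psi(y)=\min\{y^2,|y|\}$, and apply $\Psi$ to a vector by summing over its coordinates. This function is 2-Lipschitz, and for real $y$,
$$\Psi(y)\ge\lambda|y|-\lambda^2/4\qquad(0\le\lambda\le1).\tag{6}$$
A complete plan is *promising* if $\Psi(x-\ln2)\ge r^3T$, where $\ln 2$ is subtracted from every coordinate.

**Lemma 5.3.** *There is a layered graph $\Gamma'$ of polynomial size whose start-to-end paths correspond to routes, edge by edge. We can maintain masks on its edges so that their union along any route has size $O(rT)$. Given a promising plan, we can in polynomial time either find a biased plan or update the masks. Only polynomially many updates occur.*

**Lemma 5.4.** *Suppose that $p^*\ge2^{-t}$ and that the masks satisfy the bound of Lemma 5.3. Then a promising plan can be found in polynomial time with probability at least $1-2^{-m}$.*

These three lemmas give the algorithm.

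**Proof of Theorem 5.1.** Alternate the procedures of Lemmas 5.4 and 5.3. If a biased plan appears, apply Lemma 5.2. If no promising plan is found, return the set of an ordinary sample from $P$.

If $p^*\ge2^{-t}$, the output has $p(S)\ge2^{t-m}$ with probability $1-o(1)$. If $p^*<2^{-t}$, it has $p(S)\ge2^{-m}/10$ with probability at least $0.9-o(1)$. In both cases the ratio is at most $10\cdot2^{m-t}\le2^{m-m^{2/3-\varepsilon}}$. ∎

**Proof of Lemma 5.2.** Encode the set of a run by $Y\in\{-1,1\}^V$, with mean $\mu$. For the true loads, $|\mu_u|\ge(2/e)|w(u)-\ln2|$. By sampling, we can therefore find $z\in[-1,1]^V$ with $\|z-\mu\|_2\le1$ and $\|z\|_2^2\ge T/2$.

Let $\mathcal F$ be the family of sign vectors $y$ with $\langle z,y\rangle\ge\|z\|_2^2/2$. Hoeffding's inequality gives $|\mathcal F|\le2^me^{-T/16}$. We have $\mathbb E\langle z,Y\rangle\ge\|z\|_2^2-\|z\|_2$ and $\langle z,Y\rangle\le m$, so a run lands in $\mathcal F$ with probability at least $1/m$. Return the first fresh run that does.

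A run produces each path with at most $2^{Kr^2}(4/\eta)^K\le2^{2Kr^2}$ times its posterior probability. The chance of returning a set with $p(S)<2^{t-m}$ is thus at most
$$m\,2^{2Kr^2}\,|\mathcal F|\,2^{t-m}=o(1).\qquad∎$$

The next proof works with nested blocks of a path. Such decompositions are used for submodular orienteering by Chekuri and Pál (2005) and, with bounded depth, by Rohwedder and Zenklusen (2026).

**Proof of Lemma 5.3.** Divide a route into blocks of $r^j$ edges, for $0\le j\le h$. The *context* of a block consists of its endpoints in $\Gamma$ and those of all blocks containing it. The contexts of all routes form a tree of depth $h$ and polynomial size.

A vertex of $\Gamma'$ in layer $i$ stores the vertices of a route in layers $r^j\lfloor i/r^j\rfloor$ and $r^j\lceil i/r^j\rceil$, for all $j$. Edges follow edges of $\Gamma$ and require the stored data to agree on common layers. Each edge of $\Gamma'$ then determines the context of its one-edge block.

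Every context $W$ keeps a list of sets, initially empty. The first $r$ sets have size 1, the next $r$ have size 2, the next $r$ have size 4, and so on. Let $\sigma(W)$ be the size of the next set. The list then holds fewer than $2r\sigma(W)$ states. Each set comes with a plan that joins the endpoints of the block and saturates the set.

The mask of $W$ is the union of the lists of $W$ and its ancestors, and an edge receives the mask of its context. To *extend* $W$ is to append a set disjoint from its mask and empty the lists of its descendants. A context is extended at most $m$ times between extensions of its ancestors. It is thus extended at most $(m+1)^{h+1}$ times in all.

*Keeping masks small.* Suppose that consecutive children $W_1,\dots,W_r$ span $W$ and satisfy
$$\sum_i\lfloor\sigma(W_i)/2\rfloor\ge2\sigma(W).$$
A longest-path computation detects this. From each child with $\sigma(W_i)\ge2$, choose at random one of its $r$ disjoint sets of size $\sigma(W_i)/2$. A state offered by $k$ children is chosen with probability $1-(1-1/r)^k\ge k/(2r)$. The expected size of the union is therefore at least $\sigma(W)$, and the method of conditional expectations finds such a union.

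This union avoids the mask of $W$. It is saturated by the concatenation of the associated plans, with arbitrary plans for the remaining children. We extend $W$ by $\sigma(W)$ of its states, and we repeat this operation whenever it applies.

If the root reaches $\sigma>22T$, one of its plans saturates more than $11T$ states. That plan is biased, since $(1-\ln2)^2>1/11$. Otherwise, when the operation no longer applies, we always have $\sum_i\sigma(W_i)<4\sigma(W)+r$. The sum of $\sigma$ over all blocks of any route is then $O(T)$, which gives the bound on the masks.

*Processing a promising plan.* If its part in some block $W$ saturates $\sigma(W)$ states outside the mask of $W$, extend $W$ and restore the bound as above.

Otherwise, let $x_W$ be the load of the part in $W$, set to zero on the mask of $W$. We have $x_W(u)=\sum_ix_{W_i}(u)$, except when $u$ belongs to a child's list or is one of fewer than $\sigma(W)$ unmasked saturated states. In these cases the difference is at most $r$. Summing over all blocks, and including the root's mask, gives $\|w-x\|_1=O(r^2T)$. Hence
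$$\sum_u(w(u)-\ln2)^2\ge\Psi(w-\ln2)\ge r^3T-O(r^2T)\ge T,$$
and the plan is biased. ∎

**Proof of Lemma 5.4.** Let $S^*$ be an optimal set, $B=V\setminus S^*$, and $M=r^4T$. Note that $M=o(m)$. Write $x_e^0$ for the masked load of an edge with the trivial condition. For each edge of $\Gamma'$, sort the states by decreasing $x_e^0$. Every prefix with at least $M$ states is a *candidate*. In particular, $V$ is a candidate.

*Step 1: trying to cover a candidate.* For a candidate $A$, let $q_e(A)$ be the largest $j$ such that
$$\Pr\big(|R_e\cap(A\setminus J_e)|\ge j\big)\ge\eta.$$
By sampling, find $j_e\ge q_e(A)$ for which this event has probability at least $\eta/4$. Use it as the condition on $e$, and find the route maximizing $\sum_ej_e$.

A load is at least the corresponding probability of a visit. So this plan has $\sum_{u\in A}x(u)\ge\sum_ej_e-o(1)$. If $\sum_ej_e\ge0.8|A|$, then (6) with $\lambda=0.1$ gives $\Psi(x-\ln2)\ge|A|/200$, and the plan is promising. We may therefore assume that
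$$\sum_eq_e(A)<0.8|A|\quad\text{for every route and every candidate }A.\tag{7}$$

*Step 2: at least a tenth of every candidate lies in $B$.* Suppose instead that $A'=A\cap S^*$ has more than $0.9|A|$ states. Cut every path with set $S^*$ into $K$ segments, each containing at most $\lceil|A'|/K\rceil$ first visits to states of $A'$. There are at most $2^{\ell K}$ sequences of cut nodes. Some sequence is therefore shared by a family of these paths of probability at least $2^{-2\ell K}$, and it defines a route.

Given this route, the events $|R_e\cap(A\setminus J_e)|>q_e(A)$ are independent, each with probability below $\eta$. The probability that at least $K/20$ of them occur is at most $2^K\eta^{K/20}<2^{-2\ell K}$. So fewer than $K/20$ occur on some path of the family. Counting the first visits in its other segments gives
$$\sum_eq_e(A)\ge0.95|A'|-K-O(rT)\ge0.8|A|,$$
contradicting (7). In particular, $|B|\ge m/10$.

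*Step 3: some route puts little load on $B$.* Call a link *risky* if $\Pr(R_e\cap B\ne\emptyset)>1/r$. For a path with set $S^*$, begin with the link from source to sink. In each round, split every risky link at the path's node at the middle time. One-step links of this path are not risky, so there are at most $\ell$ rounds.

The splitting times are determined by the nodes already revealed. Thus the node sequences that can arise in a given round describe disjoint events. Given a sequence with more than $2tr$ risky links, the probability of avoiding $B$ is at most $e^{-2t}$. The paths with set $S^*$ that ever produce such a sequence therefore have total probability at most $\ell e^{-2t}\le2^{-t-1}$.

The remaining paths with set $S^*$ have probability at least $2^{-t-1}$ and finish with at most $1+2tr\ell\le K$ links. One final sequence has probability at least $2^{-2\ell K}$. It gives a route $\rho$ with no risky link.

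On this route, $\mathbb E|R_e\cap(B\setminus J_e)|\le q_e(V)/r+\eta m$. On $B$, each load is at most twice the probability of a visit. By (7),
$$\sum_{e\in\rho}\sum_{u\in B}x_e^0(u)\le2m/r.\tag{8}$$

*Step 4: comparing alternative paths.* All conditions are trivial from now on. Let $\theta_e$ be the $M$th largest entry of $x_e^0$. Call $\sum_u\min\{x_e^0(u),\theta_e\}$ the *flat mass* of $e$. The vector $\min\{x_e^0,\theta_e\}$ is a nonnegative combination of indicators of candidates. By Step 2 and (8), the total flat mass of $\rho$ is at most $20m/r$.

For every two vertices of $\Gamma'$ joined by a path, fix a *canonical* path of least flat mass. Obtain $\rho_j$ from $\rho$ by replacing each block of $2^j$ edges with its canonical path. Then $\rho_0=\rho$, and every $\rho_j$ has flat mass at most $20m/r$.

The algorithm knows the canonical route $\rho_{\log K}$, so we may assume that it is not promising. Then all but $O(r^3T)=o(m)$ of its masked loads are at least $1/2$. By (8) and $|B|\ge m/10$, we get $\|x(\rho_{\log K})-x(\rho_0)\|_1\ge m/25$. So for some $j\ge1$,
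$$\|x(\rho_j)-x(\rho_{j-1})\|_1\ge m/(25\log K).$$

A *switch* at level $j$ consists of the endpoints and the midpoint of a block of $2^j$ edges. Its two *sides* are the canonical path between the endpoints, and the pair of canonical paths through the midpoint. For a switch $I$, let $v_I$ be the difference between the summed masked loads of its sides. The route $\rho$ gives a chain of switches with $\sum_I\|v_I\|_1\ge m/(25\log K)$.

At most $2KM$ pairs $(I,u)$ have $x_e^0(u)>\theta_e$ for an edge $e$ on a side of $I$. The other pairs contribute at most $40m/r$ to this sum, by the bound on flat mass. The former pairs therefore contribute at least $m/r$. Apply (6) to them with $\lambda=m/(rKM)\le1$. Since $M=Kr^7$ and $m^2>K^3r^{18}$, we obtain
$$\sum_I\Psi(v_I)\ge\frac{m^2}{2r^2KM}\ge\frac{r^6T}{2}.\tag{9}$$
The algorithm finds a chain of switches satisfying (9) by one longest-path computation for each level.

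*Step 5: choosing sides.* Choose the sides of this chain independently and uniformly. We claim that for each state $u$,
$$\mathbb E\,\Psi(x(u)-\ln2)\ge\frac1{40}\sum_I\Psi(v_I(u)).$$
Put $a=\sum_I|v_I(u)|$, which is at least $\sum_I\Psi(v_I(u))$. There are three cases.

- If $a\ge4$, then $\mathbb Ex(u)\ge a/2$, because loads are nonnegative. By (6), the left side is at least $a/2-1\ge a/4$.
- If $a<4$ and $x(u)$ can exceed 10, then it always exceeds 6. The left side exceeds $a$.
- Otherwise $x(u)\le10$ always. The left side is at least $\operatorname{Var}(x(u))/10=\sum_Iv_I(u)^2/40$.

Summing over $u$ and using (9) gives $\mathbb E\,\Psi(x-\ln2)\ge2r^3T$. Since $\Psi(x-\ln2)\le Km$, a random choice is promising with probability at least $1/(Km)$. Polynomially many trials find one with the required probability. ∎

## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for the most probable set improves on the exponential base achieved by one posterior sample. Under rETH, and for sequences of length up to $2^{\log^c m}$ with $c$ a sufficiently large constant, the possible saving in the exponent has its threshold at $m^{2/3}$.

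The algorithm of Section 5 serves to locate this threshold, and its running time is a polynomial of high degree. We have not shown that its guarantee extends to arbitrarily long sequences. Our lower bounds use two symbols and many transitions of probability zero. They leave open what can be achieved for one-symbol sequences, and for models whose transition probabilities are all at least inverse polynomial in $m$.
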